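# Counting Consistent k-Juntas: NSETH Implies #W[1] ≠ #W[2]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a sample is consistent with some $k$-junta is W[2]-complete. We ask whether this problem really lies above the first level of the hierarchy, and we answer the question for its counting version. Assuming the Nondeterministic Strong Exponential Time Hypothesis (NSETH), that version is not in #W[1]. Hence NSETH implies #W[1] ≠ #W[2], where both classes are defined as usual by fpt parsimonious reductions. No further restriction is placed on the reductions. We do not separate the decision classes W[1] and W[2]. On the positive side, we show unconditionally that $k$-juntas are exactly learnable in randomized fixed parameter time with improper equivalence queries and a W[1] oracle.

**Subject Classification:** Computational complexity, learning theory.

## 1 Introduction

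A *$k$-junta* is a boolean function of $n$ variables that depends on at most $k$ of them. Arvind, Köbler and Lindner [3] measured the difficulty of learning such functions by the parameterized oracles that a learner needs. They proved that the consistency problem for $k$-juntas is W[2]-complete and that a W[2] oracle suffices for proper PAC learning. For exact learning with equivalence queries they used a W[P] oracle.

Such a classification tells us more than intractability only if the levels of the hierarchy differ, and there is little formal evidence that they do. The Exponential Time Hypothesis separates FPT from W[1], but it is not known to separate two levels from each other. Under its strong form, $k$-dominating set needs time $n^{k-o(1)}$ [15], while $k$-clique has faster algorithms. This does not separate the levels either, since an fpt reduction may replace $k$ by any computable function of $k$. The closest earlier results that we know are the relativized separations of Bottesch [4], who describes them as weak evidence. The counting classes #W[$t$] of Flum and Grohe [8] and McCartin [14] raise the same question.

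In this paper we separate the first two counting levels under the hypothesis NSETH of Carmosino et al. [6].

**Main Theorem.** *Let #W[1] and #W[2] be defined by fpt parsimonious reductions. If NSETH holds, then #W[1] ≠ #W[2].*

We know of no earlier derivation of this inequality from a standard hypothesis about running time. The separating problem is to count the sets of $k$ variables that carry a junta consistent with a given sample. In fact we need only a weaker form of NSETH that concerns Max-SAT. We also show unconditionally that #W[1] = #W[P] would imply NEXP ⊄ P/poly.

The difficulty is that the output of a reduction may be much harder to solve than its input. Moreover, a parsimonious reduction need not reveal which solution corresponds to which. It does preserve the number of solutions, however, and a single solution of a #W[1] instance can be checked in polylogarithmic time. A nondeterministic machine can therefore certify that there are at least $L$ solutions in time about $L$, by guessing all of them. The size of the search space plays no role.

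We turn a formula with $v$ variables into a sample of $m$ examples that has $L$ solutions if the formula is unsatisfiable, and fewer otherwise. Here $Lm\approx 2^v$, and $m$ is so small a power of $L$ that running the reduction is cheap. A collapse would thus save a factor of about $m$ over exhaustive search.

Several ingredients are known. Grouping the variables of a formula to obtain a covering problem follows Pătraşcu and Williams [15]. An unbalanced split that absorbs polynomial preprocessing is used by Abboud and Vassilevska Williams [2]. Excluding reductions by means of nondeterministic algorithms is the idea of [6], where it is applied to fine-grained reductions. What we add is the listing argument, which tolerates an arbitrary growth of the parameter.

The hard samples are long. For samples of logarithmic length the counting problem does belong to #W[1], and improper learners can work with such samples. This lets us replace the W[P] oracle in the exact learning algorithm for $k$-juntas [3, Corollary 2] by a W[1] oracle. The same oracle suffices for PAC learning with fewer than $k+\log(2/\varepsilon)$ relevant variables.

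Section 2 fixes notation. Section 3 contains the separation, and Section 4 the learning algorithms. Section 5 describes the limits of the method.

## 2 Preliminaries

### 2.1 Parameterized Complexity

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. The letter $g$ denotes a computable function that may change between statements. An *fpt algorithm* runs in time $g(k)|x|^{O(1)}$ on an input $x$ with parameter $k$. See [7] for the decision classes.

Fix a constant $\ell>2$ and call a gate *large* if its fan-in is at least $\ell$. The *weft* of a formula is the largest number of large gates on a path from an input to the output. An *fpt parsimonious reduction* from a counting problem $F$ to a counting problem $F'$ is an fpt computable map $x\mapsto x'$ such that $F(x)=F'(x')$ and the parameter of $x'$ is at most $g(k)$.

Consider the problem of counting the satisfying assignments of Hamming weight $k$ of a formula over a specified set of variables. The class #W[$t$] consists of the problems that have an fpt parsimonious reduction to this problem for formulas of weft at most $t$ and some constant depth [8,14]. Allowing arbitrary circuits gives #W[P]. Counting $k$-cliques belongs to #W[1].

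Running times refer to random access machines with logarithmic cost. For nondeterministic computations, this agrees with Turing machine time up to polylogarithmic factors [10]. A *$q$-CNF formula* is a set of clauses with at most $q$ literals each. Its number of variables is denoted by $v$.

- **NSETH** [6]. For every $\varepsilon>0$ there is a $q$ such that the unsatisfiable $q$-CNF formulas cannot be recognized in nondeterministic time $O(2^{(1-\varepsilon)v})$.

Let $\mathrm{Bound}_q$ be the set of pairs $(\varphi,\tau)$ such that $\varphi$ is a $q$-CNF formula and no assignment satisfies $\tau$ or more of its clauses.

- **Hypothesis (H).** For every $\varepsilon>0$ there is a $q$ such that $\mathrm{Bound}_q$ cannot be recognized in nondeterministic time $O(2^{(1-\varepsilon)v})$.

Taking $\tau$ to be the number of clauses shows that NSETH implies (H).

### 2.2 Parameterized Learnability

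A *sample* is a pair $(P,N)$ of subsets of $\{0,1\}^n$, the positive and the negative examples. Its length is $m=|P|+|N|$. A function is *consistent* with the sample if it is 1 on $P$ and 0 on $N$. We assume $n\ge2$ and $k,m\ge1$.

We use the learning models of [3]. An *EQ-learner* proposes boolean circuits and receives counterexamples until it proposes a circuit equivalent to the target. A *PAC learner* receives labeled examples from an unknown distribution. With probability at least $1-\delta$ it must output a hypothesis of error at most $\varepsilon$. An fpt learner runs in time $g(k)$ times a polynomial in $n$ and, in the PAC model, in $1/\varepsilon$ and $1/\delta$. Its oracle queries have parameter at most $g(k)$.

## 3 Counting Consistent k-Juntas

**Definition 1.** *An index set $I\subseteq[n]$* supports *a sample if some function that depends only on the variables in $I$ is consistent with it. The problem #Con asks, given a sample and a parameter $k$, for the number of supporting sets of size $k$.*

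As shown in [3, proof of Theorem 2], the supporting sets are the satisfying assignments of
$$\bigwedge_{(a,b)\in P\times N}\ \bigvee_{i:\,a_i\neq b_i}x_i .$$
Hence #Con belongs to #W[2].

Set cover is a special case, by Haussler's reduction [11] (see [3, Lemma 4]). Given subsets $S_1,\dots,S_n$ of a universe $U$, put $P=\{1^n\}$. For each $u\in U$, take a negative example whose $i$-th bit is 0 exactly when $u\in S_i$. Then $I$ supports the sample if and only if $\bigcup_{i\in I}S_i=U$, and in that case $\bigwedge_{i\in I}x_i$ is consistent. Our lower bounds use only such samples. They therefore also hold for counting set covers, and when hypotheses must be monotone juntas, monomials or monotone monomials.

We first show that short samples stay on the first level. The proof splits the data into words of logarithmic length, as Abboud, Lewi and Williams [1] do for $k$-SUM.

**Theorem 2.** *For every computable $h$, the restriction of #Con to samples of length $m\le h(k)\log n$ belongs to #W[1].*

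*Proof.* Let $b=\lceil\log n\rceil$. A *word system* has variables ranging over $\{0,1\}^b$ and $s\le g(k)$ constraints. Each constraint involves at most three variables and can be tested in polynomial time. Each variable occurs in some constraint.

From a word system we build a graph with one vertex for each constraint and each satisfying assignment of its variables. Two vertices are adjacent if they belong to different constraints and agree on their common variables. The graph has at most $8sn^3$ vertices, and its $s$-cliques correspond bijectively to the solutions of the system. So it suffices to describe the supporting sets by a word system.

Introduce variables $i_1,\dots,i_k$, constrained to encode an increasing sequence in $[n]$. Divide the sample into at most $\lceil h(k)\rceil$ groups of at most $b$ examples. For every pattern $\pi\in\{0,1\}^k$, group $\beta$ and $j\in[k]$, introduce a variable $z_{\pi,\beta,j}$. It encodes the set of examples in $\beta$ that have the bits $\pi_1,\dots,\pi_j$ in positions $i_1,\dots,i_j$. One constraint determines it from $i_j$ and $z_{\pi,\beta,j-1}$, where $z_{\pi,\beta,0}$ stands for the whole group.

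Finally, for all $\pi,\beta,\beta'$, forbid that $z_{\pi,\beta,k}$ contains a positive example while $z_{\pi,\beta',k}$ contains a negative one. Every supporting set of size $k$ gives exactly one solution, and there are no other solutions. □

For the lower bound we isolate a property shared by all problems in #W[1].

**Definition 3.** *A* checking scheme *for a counting problem $F$ consists of two algorithms. The* preprocessor *deterministically maps an input $x$ to a table $T$. The* checker *is nondeterministic, has read-only random access to $T$, and accepts exactly $F(x)$ strings, called* labels. *The scheme has* checking time *$t$ if every label has length at most $t$ and has an accepting computation of at most $t$ steps.*

The labels need not be related in any way to the objects that $F$ counts.

**Lemma 4.** *Every problem in #W[1] has a checking scheme with an fpt preprocessor and checking time $g(k)(\log|x|)^{O(1)}$.*

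*Proof.* The preprocessor first runs the parsimonious reduction. It obtains a formula $\Phi$ of weft at most 1 and constant depth $d$, and a parameter $k'\le g(k)$. Put $r=\ell^d$.

Descending from the output through small gates, we reach at most $r$ nodes, each of which is an input or a large gate. Their values determine the value of $\Phi$. No large gate lies below another one, so each child of a large gate depends on at most $r$ variables.

The number of true children of a large gate is therefore a multilinear integer polynomial in the variables. It has at most $2^r|\Phi|$ monomials, with coefficients of absolute value at most $2^r|\Phi|$. The preprocessor stores these polynomials as sorted lists. It also stores the types and fan-ins of the large gates and the part of $\Phi$ above them.

The checker accepts an increasing list of $k'$ variable indices, in a fixed encoding, if the corresponding assignment satisfies $\Phi$. The value of a stored polynomial on this assignment is the sum of the coefficients of the $2^{k'}$ subsets of the list. Each coefficient is found by binary search. This gives the value of every large gate, and hence of $\Phi$, within the claimed time. □

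Next we construct the hard samples.

**Lemma 5.** *Fix integers $a\ge q\ge1$ and a rational $\theta\in(0,1)$, and put $k=\binom aq$. Given a $q$-CNF formula $\varphi$ with $v$ variables and a number $\tau$, one can construct in time $2^{(q/a+\theta)v}v^{O(1)}$ a sample with*
$$n=O(2^{qv/a})\qquad\text{and}\qquad m\le2^{\theta v}v^{O(1)}$$
*that has at most $L=2^{v-\lfloor\theta v\rfloor}$ supporting sets of size $k$. It has exactly $L$ of them if and only if $(\varphi,\tau)\in\mathrm{Bound}_q$. The hidden constants depend on $q$, $a$ and $\theta$.*

*Proof.* Let $M=O(v^q)$ be the number of clauses. Let $Y$ consist of $\lfloor\theta v\rfloor$ of the variables, and let $X$ consist of the others. Partition $X$ into blocks $X_1,\dots,X_a$ of size at most $\lceil v/a\rceil$.

Let $\mathcal J$ be the family of all $q$-element subsets of $[a]$, so that $|\mathcal J|=k$. For $J\in\mathcal J$ put $X_J=\bigcup_{j\in J}X_j$. Assign each clause to one $J$ such that all its variables lie in $X_J\cup Y$. For assignments $\alpha$ to $X_J$ and $y$ to $Y$, let $\mathrm{sat}_J(\alpha,y)$ be the number of clauses assigned to $J$ that $(\alpha,y)$ satisfies.

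We define a set cover instance with one set $S_{J,\alpha}$ for each $J\in\mathcal J$ and each assignment $\alpha$ to $X_J$. The universe has three kinds of elements, and each element belongs only to the sets named here.

1. For each $J$, an element $u_J$. It belongs to $S_{J,\alpha}$ for every $\alpha$.
2. For each ordered pair $J\ne J'$ and each variable $x\in X_J\cap X_{J'}$, an element $u_{J,J',x}$. It belongs to $S_{J,\alpha}$ if $\alpha(x)=1$, and to $S_{J',\alpha'}$ if $\alpha'(x)=0$.
3. For each assignment $y$ to $Y$ and each $\sigma\in\{0,\dots,M\}^{\mathcal J}$ with $\sum_J\sigma_J\ge\tau$, an element $u_{y,\sigma}$. It belongs to $S_{J,\alpha}$ if $\mathrm{sat}_J(\alpha,y)\ne\sigma_J$.

There are at most $k2^{q\lceil v/a\rceil}$ sets and at most $k+k^2v+2^{\theta v}(M+1)^k$ elements. Haussler's reduction thus gives a sample of the stated size in the stated time.

Consider a choice of exactly $k$ indices $(J,\alpha)$. It covers the elements of the first kind if and only if it contains exactly one index $(J,\alpha_J)$ for each $J$.

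Assume that it does. Then $u_{J,J',x}$ is uncovered exactly when $\alpha_J(x)=0$ and $\alpha_{J'}(x)=1$. So the elements of the second kind are covered if and only if all the $\alpha_J$ are restrictions of one assignment $\xi$ to $X$. This assignment is unique.

Assume this as well. Then $u_{y,\sigma}$ is uncovered exactly when $\sigma_J=\mathrm{sat}_J(\alpha_J,y)$ for all $J$. For a given $y$, such an element exists if and only if $(\xi,y)$ satisfies at least $\tau$ clauses.

Hence the covers with $k$ indices correspond bijectively to those assignments to $X$ that have no extension satisfying $\tau$ or more clauses. There are $L$ assignments to $X$ in total, and the lemma follows. □

A supporting set can be checked by reading $k$ bits of each of the $m$ examples. The next theorem shows that, under (H), the dependence on $m$ cannot be improved by a power. This holds even with fpt preprocessing, nondeterminism and an arbitrary renaming of the solutions.

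**Theorem 6.** *Let $c\ge1$ be an integer and let $0<\eta\le1$ be rational. Suppose that #Con has a checking scheme with preprocessing time $g(k)(nm)^c$ and checking time $g(k)n^cm^{1-\eta}$. Then, for every $q$, the set $\mathrm{Bound}_q$ can be recognized in nondeterministic time $O(2^{(1-\varepsilon)v})$, where $\varepsilon=\eta/(10c)$. In particular, (H) and NSETH fail.*

*Proof.* Fix $q$, and put
$$\theta=\frac1{4c},\qquad a=\left\lceil\frac{2cq}{\eta\theta}\right\rceil .$$
Then $k=\binom aq$ and $g(k)$ are constants, and $cq/a\le\eta\theta/2$.

On input $(\varphi,\tau)$, construct the sample of Lemma 5 and run the preprocessor on it. Let $t=g(k)n^cm^{1-\eta}$. Guess $L$ strings of length at most $t$, and verify that they are in strictly increasing lexicographic order. Run the checker for at most $t$ steps on each string, and accept if all these runs accept.

This algorithm has an accepting computation if and only if there are at least $L$ labels. The number of labels equals the number of supporting sets of size $k$. By Lemma 5, the algorithm therefore recognizes $\mathrm{Bound}_q$.

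Constructing and preprocessing the sample takes time
$$2^{(cq/a+c\theta)v}\,v^{O(1)}\le2^{3v/8}\,v^{O(1)}.$$
Guessing, comparing and checking the labels takes time
$$L\,t\,v^{O(1)}\le 2^{(1-\theta)v}\cdot2^{\eta\theta v/2}\cdot2^{(1-\eta)\theta v}\,v^{O(1)}=2^{(1-\eta/(8c))v}\,v^{O(1)}.$$
Both bounds are $O(2^{(1-\varepsilon)v})$, and $\varepsilon$ does not depend on $q$. □

The Main Theorem now follows.

**Corollary 7.** *Assume (H), or in particular NSETH. Then #Con belongs to #W[2] but not to #W[1]. Hence #W[1] ≠ #W[2].*

*Proof.* An instance of #Con has length $O(nm)$. If #Con were in #W[1], Lemma 4 would give a scheme as in Theorem 6, with $\eta=1/2$ and some constant $c$. □

Theorem 6 also excludes reductions that merely shorten the sample. It further excludes those reductions between the decision problems from which all solutions can be recovered quickly.

**Corollary 8.** *Assume (H), and let $c\ge1$ and $0<\eta\le1$. Then neither of the following exists.*

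1. *An fpt parsimonious reduction from #Con to itself whose output has at most $g(k)n^cm^{1-\eta}$ examples. The output may have more variables and a larger parameter.*
2. *An fpt algorithm that maps $(P,N,k)$ to a graph $G$, a number $k'\le g(k)$ and a table, together with a decoder that maps the $k'$-cliques of $G$ onto the supporting sets of size $k$. The decoder has random access to the table and runs in time $g(k)n^cm^{1-\eta}$. Any number of cliques may decode to the same set.*

*Proof.* In the first case, take as labels the supporting sets of the new instance. The checker projects each new example onto the label and verifies that no pattern occurs with both classifications.

In the second case, take as labels the supporting sets of the original instance. The checker guesses $k'$ vertices, verifies that they form a clique, and compares the decoded set with the label.

In both cases Theorem 6 applies, with a larger $c$ and a smaller $\eta$ to absorb logarithmic factors. □

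Theorem 6 and its corollaries extend to randomized preprocessors that are correct with probability $2/3$, provided that (H) is assumed for algorithms with advice. There are only $2^{v^{O(1)}}$ relevant inputs $(\varphi,\tau)$ with $v$ variables. By Hoeffding's inequality, we can fix $v^{O(1)}$ random strings such that, for every input, most of the resulting tables are correct. The algorithm accepts if it can list $L$ labels for more than half of the tables.

A collapse of #W[P] to #W[1] would speed up refutations even for general circuits.

**Theorem 9.** *Suppose that #W[1] = #W[P]. Then there is an $\varepsilon>0$ such that unsatisfiability of circuits with $v$ inputs and size at most $2^{\varepsilon v}$ can be recognized in nondeterministic time $O(2^{(1-\varepsilon)v})$. Consequently, NEXP ⊄ P/poly.*

*Proof.* By Lemma 4, counting the weight $k$ satisfying assignments of a circuit has a checking scheme with checking time $g(k)(\log|x|)^{O(1)}$. Let its preprocessing time be $g(k)|x|^c$ for an integer $c\ge1$. Put $k=6c$ and $\theta=1/k$.

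Let $C$ have $v$ inputs and at most $2^{\theta v}$ gates and wires. Split the inputs into a set $Y$ of size $\lfloor\theta v\rfloor$ and $k$ blocks of size at most $\lceil\theta v\rceil$. Define a circuit $C'$ with one variable for each block and each assignment to that block.

The circuit $C'$ tests that some variable of each block is true. On inputs of weight $k$, this selects exactly one assignment $\xi$ to the blocks, whose bits $C'$ recovers by OR gates. It then tests that $C(\xi,y)=0$ for every assignment $y$ to $Y$. Thus $C'$ has $L=2^{v-\lfloor\theta v\rfloor}$ satisfying assignments of weight $k$ if $C$ is unsatisfiable, and fewer otherwise.

The encoding of $C'$ has length $O(2^{3\theta v})$, so preprocessing takes time $O(2^{v/2})$. Listing $L$ labels as in Theorem 6 takes time $2^{(1-\theta)v}v^{O(1)}$. This proves the first claim with $\varepsilon=\theta/2$.

Williams [18] proved that NEXP ⊄ P/poly if, for every polynomial size bound, circuit satisfiability has a co-nondeterministic algorithm running in time $2^v/v^{\omega(1)}$. This gives the second claim. □

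## 4 Learning k-Juntas with a W[1] Oracle

We now use the construction of Theorem 2 to lower the oracle needed for improper learning. The results of this section are unconditional.

Let $b=\lceil\log n\rceil$, and read words of $b$ bits as indices through a fixed efficient surjection onto $[n]$. A *name* $r$ consists of $k$ indices $i_1,\dots,i_k$ and a truth table $\psi:\{0,1\}^k\to\{0,1\}$. It represents the junta $\psi(x_{i_1},\dots,x_{i_k})$ and has $\lambda=kb+2^k$ bits.

Let $B$ be the following problem with parameter $k$. The input consists of $1^n$, a sample of length at most $4^{k+2}\lambda$, and at most $3\lambda$ affine equations over $\mathbb F_2$ in the bits of a name. The question is whether some name is consistent with the sample and satisfies the equations.

**Lemma 10.** *The problem $B$ belongs to W[1].*

*Proof.* Since $\lambda\le(k+2^k)b$, both the examples and the equations can be divided into $g(k)$ groups of size at most $b$.

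Take the variables $i_j$ and $z_{\pi,\beta,j}$ from the proof of Theorem 2, together with the constraints that define the latter. Add one variable for each bit $\psi(\pi)$, and require that all examples in $z_{\pi,\beta,k}$ have classification $\psi(\pi)$.

The left-hand sides of one group of equations form a sum of $k+2^k$ vectors of at most $b$ bits. Each of these vectors depends on one component of the name. Introduce variables for the partial sums, and compare the last one with the right-hand sides. The result is a word system, so $B$ reduces to the clique problem. □

By adding equations that fix one bit after another, we can use $B$ to find the lexicographically first and last solutions of an instance with at most $2\lambda$ equations. The learner below follows the strategy of Bshouty et al. [5], as does the one in [3], and uses the isolation method of [16]. The point is that it never collects more examples than $B$ can handle.

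**Theorem 11.** *There is a randomized fpt algorithm with a W[1] oracle that, with probability at least $3/4$, exactly learns any $k$-junta from at most $6(k\lceil\log n\rceil+2^k)$ equivalence queries. Its hypotheses are boolean circuits.*

*Proof.* Let $V$ be the set of names consistent with the counterexamples received so far. It always contains a name of the target. We first show how to sample from $V$.

For $0\le j\le\lambda+3$, let $A:\mathbb F_2^\lambda\to\mathbb F_2^j$ be a uniformly random affine map. Let $p_j$ be the probability that $A$ has a zero in $V$, and put $\mu_j=|V|/2^j$. The values of $A$ are uniform and pairwise independent, so the first and second moments give
$$\frac{\mu_j}{1+\mu_j}\le p_j\le\mu_j .$$

Using $B$, estimate every $p_j$ within $1/12$, and take the least $j$ whose estimate is at most $1/4$. Such a $j$ exists and is positive, because $p_{\lambda+3}\le1/8$ and $p_0=1$. We have $p_j\le1/3$ and $p_{j-1}\ge1/6$, and therefore $1/12\le\mu_j\le1/2$.

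For this $j$, a given $r\in V$ is the only zero of $A$ in $V$ with probability between $2^{-j-1}$ and $2^{-j}$. Draw maps until the zero is unique, which we test by comparing the first and the last solution. Each attempt succeeds with probability at least $1/24$. The resulting distribution gives each name in $V$ probability at most $2/|V|$.

The learner draws $\Theta(n+\lambda)$ names independently in this way and proposes their majority vote. Consider an assignment $x$ on which fewer than $|V|/8$ names disagree with the target. Each drawn name errs on $x$ with probability less than $1/4$. By Hoeffding's inequality and a union bound, the majority is correct on all such $x$, except with probability at most $1/(100\lambda)$. In that case, any counterexample removes at least an eighth of $V$.

Since $2^\lambda(7/8)^{6\lambda}<1$, at most $6\lambda$ queries are needed, and we stop the learner after that many. Polynomially many trials in $n+\lambda$ make the failure probability of estimation and sampling at most $1/(100\lambda)$ per round. The total failure probability is then below $1/4$, and every oracle query is a valid instance of $B$. □

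**Theorem 12.** *The class of $k$-juntas is randomized fpt PAC-learnable with a W[1] oracle, using hypotheses with fewer than $k+\log(2/\varepsilon)$ relevant variables.*

*Proof.* At most $2^{n+2^{k+1}/\varepsilon}$ functions have that few relevant variables. Draw a training set of size $O(\varepsilon^{-2}(n+2^k/\varepsilon+\log(1/\delta)))$. With probability at least $1-\delta/2$, the training error of each such function is within $\varepsilon/2$ of its true error.

Put $\gamma=4^{-k-1}$. Given a distribution on the training set, draw $4\lambda/\gamma=4^{k+2}\lambda$ examples from it and use $B$ to find a consistent name. Its error under that distribution exceeds $\gamma$ with probability at most $2^\lambda e^{-4\lambda}<1/2$. The error can be computed, so we repeat until it is at most $\gamma$.

Run AdaBoost [9] with this base learner for $R=\lceil\log(2/\varepsilon)/k\rceil$ rounds, allowing $\lceil\log(2R/\delta)\rceil$ attempts per round. If some base hypothesis has error zero, output it. Otherwise, let $\gamma_1,\dots,\gamma_R$ be the base errors. By [9], the final weighted vote has training error at most
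$$\prod_{i=1}^R2\sqrt{\gamma_i(1-\gamma_i)}\le2^{-kR}\le\varepsilon/2 .$$
It depends on at most $kR<k+\log(2/\varepsilon)$ variables. □

In contrast, learning with at most $k$ relevant variables is W[2]-hard under randomized reductions [3, Theorem 6].

## 5 Discussion and Open Problems

Counting the supporting sets of a sample is in #W[1] when the sample has logarithmic length. Under NSETH it is not in #W[1] in general, so the first two counting levels differ. An unconditional separation would imply FP ≠ #P. Indeed, a reduction that knows the answer can output a word system whose solutions are the numbers below it, compared digit by digit.

NSETH is a strong hypothesis, and its Merlin–Arthur analogue is false [19]. It would be interesting to obtain the separation from a hypothesis about deterministic time. Our proof needs nondeterminism to find the labels.

The main question left open is whether a standard hypothesis implies W[1] ≠ W[2]. A reduction between decision problems may discard all but one solution, and Corollary 8 does not cover such reductions. Our argument also does not cover Turing reductions between counting problems. Nor does it separate #W[2] from the higher levels, because Lemma 4 is specific to weft 1.

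The authors of [3] asked whether $k$-monomials are fpt learnable with $g(k)$ relevant variables. The W[1]-hardness of approximating set cover [12] gives a conditional negative answer. Lin and Zheng [13] observe that W[2]-hardness for superconstant ratios would make set cover with a subpolynomial universe W[2]-hard under randomized fpt Turing reductions. Under (H), Corollary 8 excludes such a shrinking of the universe by parsimonious reductions, but not by Turing reductions.

Finally, we do not decide whether $k$-juntas are fpt learnable without an oracle. Lower bounds for unrestricted hypotheses are known under cryptographic assumptions (see, e.g., [17]). By Theorem 12, any assumption that excludes such a learner must also exclude randomized fpt algorithms for W[1].
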